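# Short Proofs of the Error Bound and of Statistical Robustness in Robust Spectral Risk Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Robust spectral risk optimization minimizes the largest spectral risk of a loss over a set of plausible risk spectra. Wang and Xu prove two principal results for this model: an error bound for the step-like approximation of a ball of spectra, and a quantitative statistical robustness theorem for the optimal value. We give short elementary proofs of both. Suppose that a convex class of spectra and the class of step-like spectra approximate each other within $C$, and that the centres of the two balls are at most $C$ apart. A single convex combination then bounds the distance between the balls by $3C$, in place of $5C$. The same bound holds for the optimal values when the quantile functions of the losses are among the test functions defining the distance. For losses satisfying the Fortet-Mourier Lipschitz condition, we obtain statistical robustness by moving one observation and forming one test function. The set of spectra is arbitrary in this result, and the constant cannot be improved.

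**Keywords:** robust spectral risk optimization, step-like approximation, error bound, statistical robustness, Fortet-Mourier metric

## 1 Introduction

A spectral risk measure (Acerbi [1]) averages the quantiles of a loss against a weight called the risk spectrum. When the spectrum is only partly known, Wang and Xu [2] propose to optimize against the worst spectrum in an ambiguity set. Two approximations are needed in practice: the spectra are replaced by step functions, and the distribution of the loss is estimated from data which may be contaminated. The main theorems of [2] control the resulting errors. Theorems 4.1 and 4.2 there treat the first approximation, and Theorem 5.2 treats the second.

For the error bound, Wang and Xu establish a three-part lemma comparing balls of different centres and radii, and then pass through an intermediate ball. Wu and Xu [3] follow a similar route for utility functions. For statistical robustness, Wang and Xu compare two entire samples by a rearrangement inequality and combine this with a lemma on a class of Lipschitz functions of $N$ variables. Related robustness bounds are derived by Guo and Xu [4] for utility models and by Wang, Xu and Ma [5] for law invariant risk measures. One may also couple the samples, as in Bobbia, Dombry and Varron [6, Corollary 2.6]. That route still needs a Lipschitz estimate for entire samples, and for the Fortet-Mourier metric it needs a transportation duality as well, see Heitsch and Römisch [7].

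This paper makes two contributions.

First, we prove the error bound by writing down an approximating spectrum explicitly (Theorems 3.1 and 3.2). Under the conditions used in [2], namely convexity, mutual approximation of the two classes within $C$ and centres at most $C$ apart, the bound improves from $5C$ to $3C$. For a common centre it improves from $4C$ to $2C$. No intermediate ball or comparison lemma is needed.

Second, we prove statistical robustness (Theorem 4.2) without a rearrangement inequality, an $N$-variable Lipschitz estimate, coherence or duality. It is enough to know what happens when one observation moves, and this can be read off from the sum of the order statistics. We keep the Lipschitz condition of [2] on the loss, but do not need its conditions on moments or on the ambiguity set.

The underlying devices are classical. Shrinking towards a centre is standard in convex analysis and appears in [2, Lemma 4.1(i)]. Exchanging variables one at a time goes back to Lindeberg [8] and also underlies [2, Lemma 5.2]. Our remark on order statistics is an instance of the principle of Crandall and Tartar [9] that a map preserving order and sums is nonexpansive. What we add is a way of applying these devices that makes the remaining steps of [2] unnecessary. The proofs of Theorems 3.1, 3.2 and 4.2 rely on no cited result.

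Section 2 fixes notation and Section 3 proves the error bound. Section 4 proves statistical robustness, after a brief treatment, for completeness, of the remaining theorem of [2], its Theorem 5.1.

## 2 Problem setup

A *risk spectrum* is a non-negative, non-decreasing function $\sigma$ on $[0,1]$ with integral one. For a loss $X$ with quantile function $F_X^{\leftarrow}$, let
$$M_\sigma(X):=\int_0^1F_X^{\leftarrow}(t)\sigma(t)\,dt .$$
Throughout, $Z$ is a nonempty compact set and $f:Z\times\mathbb R^k\to\mathbb R$ is continuous. For a nonempty set $\mathfrak A$ of risk spectra and a random vector $\xi$ with distribution $P$, the robust optimal value is
$$\vartheta(P):=\inf_{z\in Z}\,\sup_{\sigma\in\mathfrak A}M_\sigma(f(z,\xi)).\tag{2.1}$$
We shall use repeatedly that, for bounded functions $a$ and $b$ on a common set,
$$|\inf a-\inf b|\le\sup|a-b|\quad\text{and}\quad|\sup a-\sup b|\le\sup|a-b|.\tag{2.2}$$

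Let $\psi\ge0$ be integrable on $[0,1]$, and let $\mathcal G$ be a nonempty family of measurable functions with $|g|\le\psi$. Let $\mathfrak S$ be a convex class of risk spectra, each integrable against every $g\in\mathcal G$. Let $\mathfrak S_M$ be the class of risk spectra that are constant on each cell of a grid $0=t_0<\dots<t_{M+1}=1$; it is also convex. Spectra are compared by the pseudo-metric
$$\mathsf{dl}(u,v):=\sup_{g\in\mathcal G}\left|\int_0^1g(t)\,(u(t)-v(t))\,dt\right|,$$
and $\mathbb H$ denotes the associated Hausdorff distance. Given $\sigma^0\in\mathfrak S$, $\sigma^0_M\in\mathfrak S_M$ and $r>0$, put
$$\mathbb B:=\{u\in\mathfrak S:\mathsf{dl}(u,\sigma^0)\le r\},\qquad \mathbb B_M:=\{v\in\mathfrak S_M:\mathsf{dl}(v,\sigma^0_M)\le r\}.$$
We write $\vartheta^*$ and $\vartheta_M^*$ for the value (2.1) with $\mathfrak A=\mathbb B$ and $\mathfrak A=\mathbb B_M$ respectively.

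## 3 Error bound

We first compare the two balls and then the two optimal values.

### 3.1 Error bound on the ambiguity set

**Assumption 3.1** *There is a constant $C\ge0$ such that every element of either class, $\mathfrak S$ or $\mathfrak S_M$, is within distance $C$ of some element of the other.*

In the basic setting of [2], where $\mathfrak S_M\subset\mathfrak S$, this is their Assumption 4.1 with $C=C(\beta_M)$, where $\beta_M$ is the mesh of the grid. When $\mathfrak S$ is a restricted class, their proof also uses its convexity and the approximation in the reverse direction, see [2, Lemma 4.1(i) and (iii)].

**Theorem 3.1** *Let Assumption 3.1 hold and let $\varepsilon:=\mathsf{dl}(\sigma^0,\sigma_M^0)$. Then*
$$\mathbb H(\mathbb B,\mathbb B_M)\le2C+\varepsilon .$$
*In particular, the distance is at most $3C$ if $\varepsilon\le C$, and at most $2C$ if $\sigma^0=\sigma^0_M$.*

The corresponding bounds in [2, Theorem 4.1] are $5C$ and $4C$. Note that $\varepsilon$ is finite by Assumption 3.1, because step functions are bounded and $\psi$ is integrable.

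**Proof.** Let $u\in\mathbb B$ and $\eta:=C+\varepsilon$. Choose $v\in\mathfrak S_M$ with $\mathsf{dl}(u,v)\le C$, so that $\mathsf{dl}(v,\sigma_M^0)\le r+\eta$. The spectrum
$$w:=\frac{r\,v+\eta\,\sigma_M^0}{r+\eta}\in\mathfrak S_M$$
satisfies
$$\mathsf{dl}(w,\sigma_M^0)=\frac{r}{r+\eta}\,\mathsf{dl}(v,\sigma_M^0)\le r,\qquad \mathsf{dl}(v,w)=\frac{\eta}{r+\eta}\,\mathsf{dl}(v,\sigma_M^0)\le\eta .$$
Hence $w\in\mathbb B_M$ and $\mathsf{dl}(u,w)\le C+\eta=2C+\varepsilon$. The same argument applies with the two classes exchanged. ■

### 3.2 Error bound on the optimal value

**Theorem 3.2 (Error bound on the optimal value)** *Let Assumption 3.1 hold, and suppose that $F^{\leftarrow}_{f(z,\xi)}\in\mathcal G$ for every $z\in Z$. Then*
$$|\vartheta^*-\vartheta_M^*|\le2C+\varepsilon .$$

The condition on the quantile functions is the condition $\mathcal G_f\subset\mathcal G$ of [2, Theorem 4.2]. For $\varepsilon\le C$ we recover that theorem with $3C$ in place of $5C$.

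**Proof.** By the definition of $\mathsf{dl}$, we have $|M_u(f(z,\xi))-M_w(f(z,\xi))|\le\mathsf{dl}(u,w)$. Taking $w=\sigma_M^0$ shows that all risks involved are bounded in absolute value by $r+\varepsilon+\int_0^1\psi\,\sigma_M^0\,dt$. By Theorem 3.1, their suprema over $\mathbb B$ and over $\mathbb B_M$ differ by at most $2C+\varepsilon$ for each $z$. Now take the infimum over $z$. ■

**Remark 3.1** In [2], $\sigma_M^0$ is a *projection* of $\sigma^0$: a step-like spectrum whose value on each cell lies between the values of $\sigma^0$ at the ends of that cell. The inequality $\varepsilon\le C$ is taken there to be part of Assumption 4.1, see the proof of [2, Lemma 4.1(ii)], and we read the hypothesis in the same way.

Some such condition is necessary. Let $\mathfrak S$ consist of all spectra, let $M=1$ and $t_1=1/2$, and let the loss equal $0$ or $1$ with equal probability. Let $\mathcal G$ contain only its quantile function $g=\mathbf 1_{(1/2,1]}$. Over either class, $\int_0^1 gu\,dt$ ranges over $[1/2,1]$, so Assumption 3.1 holds with $C=0$. The constant $1$ is a projection of $\sigma^0(t)=2t$, and yet $\vartheta^*-\vartheta_M^*=1/4=\varepsilon$ for $r\le1/4$.

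## 4 Stability and statistical robustness

We now fix a nonempty set $\mathfrak A$ of risk spectra and vary the distribution in (2.1). The two subsections are independent of each other.

### 4.1 Stability of the optimal value

The next statement contains [2, Theorem 5.1]. Its proof is a routine coupling argument, for which we claim no novelty.

For $s>0$, let $\mathcal M^s$ be the set of distributions on $\mathbb R^k$ with finite $s$-th moment. We give it the $\|\cdot\|^s$-weak topology. This topology is metrizable, and convergence in it means weak convergence together with convergence of the $s$-th moments, see [10, Appendix A.6]. Let $d_s(P,P'):=\inf(\mathbb E\|\xi-\xi'\|^s)^{1/s}$, where the infimum is over all couplings of $P$ and $P'$.

**Theorem 4.1** *Let $1\le p<\infty$, $1/p+1/q=1$ and $K:=\sup_{\sigma\in\mathfrak A}\|\sigma\|_q<\infty$. Suppose that $|f(z,x)|\le\kappa(\|x\|^\nu+1)$ for all $z,x$ and some $\kappa,\nu>0$. Then $\vartheta$ is continuous on $\mathcal M^{\nu p}$. If also $|f(z,x)-f(z,x')|\le\kappa\|x-x'\|^\nu$ for all $z,x,x'$, then*
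$$|\vartheta(P)-\vartheta(P')|\le\kappa K\,d_{\nu p}(P,P')^\nu\qquad\text{for all }P,P'\in\mathcal M^{\nu p}.$$

**Proof.** For $\sigma\in\mathfrak A$, the functional $M_\sigma$ is monotone and subadditive on $\mathcal L^p$, see [1]. Together with Hölder's inequality, this gives $|M_\sigma(X)-M_\sigma(Y)|\le M_\sigma(|X-Y|)\le K\|X-Y\|_p$. By (2.2), every coupling $(\xi,\xi')$ of $P$ and $P'$ therefore satisfies
$$|\vartheta(P)-\vartheta(P')|\le K\|D(\xi,\xi')\|_p,\qquad D(x,x'):=\sup_{z\in Z}|f(z,x)-f(z,x')|.$$
The second assertion follows by taking the infimum over couplings.

For the first, let $P_l\to P$ in $\mathcal M^{\nu p}$. By Skorokhod's representation theorem, we may choose $\xi_l\sim P_l$ and $\xi\sim P$ with $\xi_l\to\xi$ almost surely. Then $D(\xi_l,\xi)\to0$ almost surely, as $f$ is continuous and $Z$ is compact. Moreover, $D(\xi_l,\xi)^p$ is bounded by a constant multiple of $1+\|\xi_l\|^{\nu p}+\|\xi\|^{\nu p}$, which converges in $\mathcal L^1$ by Scheffé's lemma. Hence $\|D(\xi_l,\xi)\|_p\to0$. ■

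### 4.2 Statistical robustness

For $p\ge1$, let $\mathcal F_p$ be the class of functions $h:\mathbb R^k\to\mathbb R$ such that
$$|h(x)-h(x')|\le\max\{1,\|x\|,\|x'\|\}^{p-1}\|x-x'\|\qquad\text{for all }x,x'.$$
The Fortet-Mourier metric is
$$\zeta_p(P,Q):=\sup\left\{\left|\int h\,dP-\int h\,dQ\right|:h\in\mathcal F_p\text{ bounded}\right\}\in[0,\infty].$$
Truncation preserves $\mathcal F_p$. By dominated convergence, the supremum is thus unchanged if we admit every $h\in\mathcal F_p$ that is integrable under $P$ and $Q$, as in the usual definition. The Kantorovich metric $\mathsf{dl}_K$ is $\zeta_1$ on the real line.

Let $X^1,\dots,X^N\sim P$ and $Y^1,\dots,Y^N\sim Q$ be independent. Denote the empirical distributions of the two samples by $P_N$ and $Q_N$.

**Theorem 4.2 (Quantitative statistical robustness)** *Suppose that $f(z,\cdot)\in\mathcal F_p$ for every $z\in Z$. Then, for every $N$ and all distributions $P,Q$ on $\mathbb R^k$,*
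$$\mathsf{dl}_K\big(\operatorname{law}\vartheta(P_N),\ \operatorname{law}\vartheta(Q_N)\big)\le L_N\,\zeta_p(P,Q),\qquad L_N:=N\sup_{\sigma\in\mathfrak A}\int_{1-1/N}^1\sigma(t)\,dt .$$

This is [2, Theorem 5.2] with the same constant. That theorem also assumes compactness of $\mathfrak A$ in $\mathcal L^q$, a separate growth condition on $f$ and moment conditions on $P$ and $Q$; none of these is used below. Note that $1\le L_N\le N$.

**Proof.** For a sample $x^1,\dots,x^N$, let $y_{(1)}\le\dots\le y_{(N)}$ be the losses $f(z,x^j)$ in increasing order. The optimal value for the empirical distribution of the sample is the real number
$$T(x^1,\dots,x^N)=\inf_{z\in Z}\,\sup_{\sigma\in\mathfrak A}\sum_{i=1}^N\lambda_i(\sigma)\,y_{(i)},\qquad \lambda_i(\sigma):=\int_{(i-1)/N}^{i/N}\sigma(t)\,dt .$$
Since $\sigma$ is non-decreasing, $0\le\lambda_i(\sigma)\le L_N/N$.

Raise one of the $N$ losses by $s\ge0$. No $y_{(i)}$ decreases, and their sum increases by exactly $s$. Hence $\sum_i\lambda_i(\sigma)y_{(i)}$ changes by at most $sL_N/N$. By (2.2), it follows that $T$ belongs to $(L_N/N)\mathcal F_p$ in each argument when the others are held fixed. In particular, $T$ is continuous.

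Let $\varphi:\mathbb R\to\mathbb R$ be bounded and $1$-Lipschitz, and define
$$h(x):=\sum_{j=1}^N\mathbb E\,\varphi\big(T(Y^1,\dots,Y^{j-1},x,X^{j+1},\dots,X^N)\big).$$
Each summand is bounded and lies in $(L_N/N)\mathcal F_p$, so $h$ is bounded and lies in $L_N\mathcal F_p$. The $Q$-integral of the $j$-th summand equals the $P$-integral of the next one. The difference of the two integrals of $h$ therefore telescopes, and
$$\big|\mathbb E\,\varphi(\vartheta(P_N))-\mathbb E\,\varphi(\vartheta(Q_N))\big|=\left|\int h\,dP-\int h\,dQ\right|\le L_N\,\zeta_p(P,Q).$$
Taking the supremum over $\varphi$ gives the result. ■

**Remark 4.1** The constant $L_N$ is best possible for every $\mathfrak A$, $N$ and $p$. Take $k=1$, $f(z,x)=x$, $P=\delta_0$ and $Q=(1-t)\delta_0+t\delta_1$ with $0<t<1$, where $\delta_x$ is the Dirac measure at $x$. Then $\zeta_p(P,Q)=t$, $\vartheta(P_N)=0$ and $\vartheta(Q_N)\ge0$. With probability $Nt(1-t)^{N-1}$ exactly one observation equals $1$, and in that case $\vartheta(Q_N)=L_N/N$. The Kantorovich distance between the two laws is thus at least $L_N(1-t)^{N-1}\zeta_p(P,Q)$, and we may let $t\downarrow0$.
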